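\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}
\newcommand{\OPT}{\mathrm{OPT}}

\begin{document}

\title{Block Stacking with Counterweights:\\ Treeby's Conjecture and an Approximation Scheme}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Saw a uniform board into pieces of different lengths and pile them up at the edge of a table, one piece per layer. How hard is it to find the pile that reaches out farthest? Treeby conjectured that this problem is NP-hard, but hardness was known only for blocks whose masses can be chosen independently of their widths. We prove the conjecture. More generally, if mass equals width to a fixed rational power $\alpha\geq 0$, deciding whether a given overhang can be reached is NP-complete for every $\alpha>0$ and easy for $\alpha=0$. For $0<\alpha\leq 1$, which includes Treeby's case, we give a pseudo-polynomial algorithm and a fully polynomial-time approximation scheme. For arbitrary widths and masses, we improve the known $(2+\epsilon)$-approximation to a $(1+\epsilon)$-approximation for every fixed $\epsilon>0$. Counterweights are permitted in all of these results.
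\end{abstract}

\section{Introduction.}

Which blocks of a stack should reach out over the table, and which should hold the others down? For identical blocks placed one per layer, there is little to decide, since the classical harmonic stack is optimal (see \cite{hall,treeby}). Several blocks per layer permit much larger overhangs \cite{hall,paterson}, but we keep to one block per layer and let the blocks vary instead.

This direction was opened by Treeby \cite{treeby}, who studied blocks whose mass is proportional to their width. If counterweights are forbidden, he showed that the blocks should simply be sorted, with the widest on top. If they are permitted, one must also select the blocks that serve as counterweights. He conjectured that finding the best stack then becomes NP-hard (see also \cite[Section~1]{gs}).

Gmeiner and Schulz \cite[Theorem~8]{gs} gave a partial answer by proving NP-hardness for blocks of arbitrary width and mass. Their reduction makes full use of this freedom: the input numbers become blocks of equal width and different masses, and the widest block is the lightest. They also showed that stacking without counterweights is equivalent to the Airplane Refueling Problem, and they derived a $(2+\epsilon)$-approximation for the general problem from the approximation scheme of Gamzu and Segev \cite{gamzu}. Harks \cite{harks} has since proved that Airplane Refueling, and thus stacking without counterweights, is NP-complete. This result does not reach Treeby's blocks either, because for them that variant is solved by sorting.

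In Section~\ref{sec:hard}, we prove Treeby's conjecture. In fact, we fix any rational $\alpha\geq0$ and require the mass of every block to be proportional to the $\alpha$th power of its width. Pieces of a board have $\alpha=1$, square tiles of equal thickness have $\alpha=2$, and cubes have $\alpha=3$. Theorem~\ref{thm:main} states that the problem with counterweights is NP-complete for every $\alpha>0$, while it is solvable in polynomial time for $\alpha=0$.

As in \cite{gs}, we reduce from the Partition Problem and make the overhang peak at a prescribed counterweight. As in \cite{harks}, a quadratic objective appears through a Taylor expansion. The new difficulty is that a block has only one free parameter. We can no longer force a block into position by choosing its width, and the blocks that encode the input generate overhang of their own. For $\alpha=1$, this unwanted overhang is of the same order as the effect we want to measure. We neutralize it with groups of numbers that have equal sums of squares. Identities of this Prouhet--Tarry--Escott type were used in hardness proofs for subset-sum problems by Gandikota, Ghazi, and Grigorescu \cite{ggg}.

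We then turn to algorithms. In Section~\ref{sec:sorted}, we give a pseudo-polynomial algorithm and a fully polynomial-time approximation scheme for $0<\alpha\leq1$. Hence, Treeby's problem is not strongly NP-hard unless $\mathrm{P}=\mathrm{NP}$. In Section~\ref{sec:ptas}, we return to arbitrary widths and masses and replace the factor $2+\epsilon$ of \cite[Corollary~17]{gs} by $1+\epsilon$.

\section{The Block-Stacking Problem.}

Let $B$ be a finite set of blocks with half-widths $w_i\geq0$ and masses $m_i>0$. For $A\subseteq B$, we write $w(A)$ and $m(A)$ for the corresponding sums. Inputs to algorithms are rational numbers in binary encoding.

A \emph{configuration} $X$ of a set of blocks consists of an order from top to bottom and a \emph{protruding} block $p$. The blocks above $p$ are \emph{counterweights}, and we call those below $p$ \emph{supporting}. Let $M_i$ be the mass of block $i$ together with all blocks above it, and set
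\begin{equation}\label{eq:F}
F(X)=w_p\Big(2-\frac{m_p}{M_p}\Big)+\sum_{i\text{ below }p}\frac{w_im_i}{M_i}.
\end{equation}
The summands are the \emph{contributions} of the blocks. Counterweights contribute nothing, and the empty configuration has value zero. Extending a result of Treeby, Gmeiner and Schulz \cite[Theorem~1 and equation~(2)]{gs} showed that the largest overhang of a balanced stack equals the maximum of $F$ over all configurations of $B$. We denote it by $\OPT$. No block contributes more than $2w_i$, and letting the widest block protrude shows that $\OPT\geq w_{\max}=\max_i w_i$.

\begin{definition}[$\alpha$-Block Stacking]
Let $\alpha\geq0$ be a fixed rational number. Given blocks with $w_i>0$ and $m_i=w_i^\alpha$ and a rational number $\tau$, decide whether $\OPT\geq\tau$.
\end{definition}

Multiplying all masses by the same factor does not change \eqref{eq:F}, so Treeby's problem is the case $\alpha=1$.

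We will repeatedly use the following exchange rule from \cite[Lemma~2]{gs}. Let $a$ and $b$ be supporting blocks, with $a$ directly on top of $b$ and mass $M$ above $a$. Swapping them changes $F$ by
\begin{equation}\label{eq:swap}
\frac{m_am_b}{M+m_a+m_b}\Big(\frac{w_b}{M+m_b}-\frac{w_a}{M+m_a}\Big).
\end{equation}
This is nonnegative if $w_b\geq w_a$ and $w_b/m_b\geq w_a/m_a$. In a stack without counterweights, where $F=\sum_i w_im_i/M_i$, the rule applies to any two adjacent blocks.

\section{NP-Hardness.}\label{sec:hard}

Fix a rational $\alpha>0$ and let $\beta=1/\alpha$, so that a block of mass $m$ has half-width $m^\beta$. We allow irrational half-widths at first and round them at the end. Our starting point is the following NP-complete problem \cite{garey}.

\begin{definition}[Partition Problem]
Given positive integers $a_1,\dots,a_n$, decide whether they have a \emph{perfect partition}, that is, whether $\pm a_1\pm\dots\pm a_n=0$ for some choice of signs.
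\end{definition}

The plan is to build a stack from a constant number of large blocks whose counterweight is almost ideal. The input is encoded in tiny blocks, called grains, which end up either among the counterweights or at the very bottom. Missing the ideal counterweight costs an amount quadratic in the deviation. For $\alpha=1$, however, a grain at the bottom also earns an amount quadratic in its mass. We deal with this competition first.

\subsection{Partitions and Sums of Squares.}

Let $s_j=100^j(a_1+\dots+a_n)$ for $j=1,\dots,n$. We replace $a_j$ by a \emph{group} of five positive integers, consisting of a \emph{pair} and a \emph{triple}:
\[
(3s_j+2a_j,\ 3s_j-a_j)\qquad\text{and}\qquad(4s_j,\ s_j+a_j,\ s_j+2a_j).
\]
Their sums are $6s_j+a_j$ and $6s_j+3a_j$, but both have the same sum of squares,
\[
z_j=18s_j^2+6s_ja_j+5a_j^2 .
\]
Let $b_1,\dots,b_{5n}$ be the numbers in all groups. Put $T=\sum_j(6s_j+2a_j)$ and $Z=\sum_jz_j$, and note that $\sum_i b_i=2T$, $b_i\leq T$, and $5n\leq T$. For $R\subseteq\{1,\dots,5n\}$, define
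\[
D(R)=\sum_{i\in R}b_i-T\qquad\text{and}\qquad Q(R)=\sum_{i\in R}b_i^2-Z.
\]

\begin{lemma}\label{lem:squares}
Let $0\leq\theta\leq1/25$. The maximum of $\theta Q(R)-D(R)^2$ over all $R$ is $0$ if a perfect partition exists, and at most $-1$ otherwise.
\end{lemma}

\begin{proof}
Suppose that $R$ takes exactly the pair or exactly the triple from each group. Then $Q(R)=0$ and $D(R)=\sum_j\pm a_j$, and every choice of signs arises in this way. It remains to show that all other sets $R$ have value at most $-1$.

The numbers that $R$ takes from group $l$ add up to $e_ls_l+f_la_l$, where $e_l\in\{0,\dots,12\}$ and $f_l\in\{-1,\dots,5\}$ are the sums of their coefficients. Among the coefficients $3,3,4,1,1$, only the pair and the triple add up to $6$. Let $j$ be the largest index with $e_j\neq6$. Since $D(R)=\sum_l\big((e_l-6)s_l+(f_l-2)a_l\big)$, we obtain
\[
|D(R)|\geq s_j-6\sum_{l<j}s_l-3\sum_l a_l\geq\Big(1-\frac6{99}-\frac3{100}\Big)s_j\geq0.9\,s_j.
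\]
Each group $l>j$ adds exactly $z_l$ to $\sum_{i\in R}b_i^2$, and each group $l\leq j$ adds at most $2z_l$. As $z_l\leq18.1\,s_l^2$, this gives $Q(R)\leq\sum_{l\leq j}z_l\leq19s_j^2$. Therefore,
\[
\theta Q(R)-D(R)^2\leq(0.76-0.81)s_j^2\leq-1.\qedhere
\]
\end{proof}

\subsection{A Rigid Frame.}

Write $H_N=\sum_{j=1}^N1/j$. Choose an integer $N\geq5$ with $N^{-\beta}(1+H_N)\leq1/1350$, and let $k=270N$. Both numbers depend only on $\alpha$. For $0<y<1$, the \emph{frame with ballast $y$} consists of
\begin{itemize}
\item $k$ \emph{planks} of mass $1$ and half-width $1$, and
\item $N$ \emph{ballast blocks} of mass $y/N$ and half-width $(y/N)^\beta$.
\end{itemize}
In its \emph{standard configuration}, the counterweights are exactly the ballast blocks. The overhang is then $\Phi(y)$, where
\[
\Phi(C)=2-\frac1{C+1}+\sum_{j=2}^k\frac1{C+j}.
\]

\begin{lemma}\label{lem:peak}
There is a $c\in(1/5,1)$ such that $\Phi'$ is positive on $[0,c)$ and negative on $(c,1]$. For all $C\in[0,1]$,
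\[
|\Phi'(C)|\geq\frac{|C-c|}{27}\qquad\text{and}\qquad\Phi(C)\leq\Phi(c)-\frac{(C-c)^2}{54}.
\]
Moreover, $\kappa=-\Phi''(c)/2$ is at least $1/54$.
\end{lemma}

\begin{proof}
We have $\Phi'(C)=(1-h(C))/(C+1)^2$ with $h(C)=\sum_{j=2}^k\big(\frac{C+1}{C+j}\big)^2$. Every summand of $h$ is increasing, and the first alone gives $h'(C)\geq2(C+1)/(C+2)^3\geq4/27$ on $[0,1]$. Furthermore,
\[
h(1/5)<\frac{36}{25}\Big(\frac{\pi^2}6-1\Big)<1<4\sum_{j=3}^7\frac1{j^2}\leq h(1).
\]
Thus, $h(c)=1$ for a unique $c\in(1/5,1)$, and $|1-h(C)|\geq4|C-c|/27$. Since $(C+1)^2\leq4$, the bound on $\Phi'$ follows. Integrating it gives the bound on $\Phi$, and letting $C\to c$ in it gives the bound on $\kappa$.
\end{proof}

We need the standard configuration to be better than all others by a margin that the grains cannot overcome. From now on, configurations that differ only by a permutation of identical blocks are regarded as equal.

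\begin{definition}
Let $g,\rho>0$. A configuration $X^*$ of a set $S$ is \emph{$(g,\rho)$-rigid} if every configuration $X\neq X^*$ of a subset $A\subseteq S$ satisfies
\[
F(X)+\rho\,m(S\setminus A)\leq F(X^*)-g.
\]
\end{definition}

\begin{lemma}\label{lem:frame}
There are $g,\rho>0$ and an open interval $I\subseteq(1/5,1)$ containing $c$, all depending only on $\alpha$, such that the standard configuration is $(g,\rho)$-rigid for every ballast $y\in I$.
\end{lemma}

\begin{proof}
First let $y=c$. The ballast blocks then have mass $\mu=c/N>1/(5N)$ and half-width $\omega<N^{-\beta}<1/2$. Let $X$ be an optimal configuration of the whole frame, so $F(X)\geq\Phi(c)$. We show in three steps that $X$ is standard.

\textit{a) A plank protrudes.} The $j$th ballast block from the top has $M_i\geq j\mu$, so the ballast blocks contribute at most $\omega(1+H_N)\leq1/1350$ in total. If no plank protruded, the planks would contribute at most $H_k=\Phi(0)$. By Lemma~\ref{lem:peak}, $\Phi(0)<\Phi(c)-1/1350$, a contradiction.

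\textit{b) Every supporting ballast block lies below all planks.} Otherwise, one of them lies directly on top of a plank, with mass $M\geq1$ above it. Since $\omega/(M+\mu)<1/(2M)\leq1/(M+1)$, a swap would increase the overhang by \eqref{eq:swap}.

\textit{c) The counterweights are exactly the ballast blocks.} Suppose that $\ell$ ballast blocks are supporting and $t$ planks are counterweights. With $C=c-\ell\mu\geq0$, the planks contribute
\[
\Phi_t(C)=2-\frac1{C+t+1}+\sum_{j=t+2}^k\frac1{C+j}.
\]
Here $\Phi_0=\Phi$, and for $t\geq1$,
\begin{equation}\label{eq:planks}
\Phi_{t-1}(C)-\Phi_t(C)=\frac{C+t-1}{(C+t)(C+t+1)}\geq0.
\end{equation}
By b), each supporting ballast block contributes at most $\mu/k$. Lemma~\ref{lem:peak} now yields
\[
F(X)\leq\Phi(c)-\frac{\ell^2\mu^2}{54}+\frac{\ell\mu}k.
\]
As $\mu/54>1/k$, this forces $\ell=0$. Then $C=c>0$, so \eqref{eq:planks} is strict, and $t=0$.

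A configuration of a proper subset of the frame is strictly improved by adding the missing blocks at the bottom. Hence, for $y=c$, all configurations of subsets other than the standard one have value below $\Phi(c)$. There are finitely many of them, and their values are continuous in $y$. Consequently, for some $g>0$, they all have value at most $\Phi(y)-2g$ on an open interval around $c$. The frame has mass at most $k+1$, so we may take $\rho=g/(k+1)$.
\end{proof}

\subsection{Adding Pedestals.}

A grain of mass $m$ beneath the frame contributes an amount of order $m^{1+\beta}$. For $\alpha>1$, this is much larger than $m^2$, and Lemma~\ref{lem:squares} does not help. In this case, we suppress the contribution by placing a great deal of mass above the grain. A single huge block is of no use, because the grain would prefer to lie on top of it. We therefore use a sequence of increasingly heavy blocks, which we call pedestals. The next lemma shows that they preserve rigidity.

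\begin{lemma}\label{lem:pedestal}
Let $X^*$ be a $(g,\rho)$-rigid configuration of a nonempty set $S$. Let $q$ be a further block of half-width $w\geq5w(S)$ and mass $m\geq5m(S)$ such that $\sigma=w/m\leq\rho/2$. Placing $q$ beneath $X^*$ gives a $(g,\sigma/4)$-rigid configuration of $S\cup\{q\}$.
\end{lemma}

\begin{proof}
Let $M=m(S)$ and $e=wm/(m+M)\geq5w/6$. The new configuration has value $F(X^*)+e$. Rigidity with $A=\emptyset$ gives $2\sigma M\leq F(X^*)-g$. Also,
\begin{equation}\label{eq:load}
\frac{wm}{m+x}\leq e+\sigma(M-x)\qquad\text{for }0\leq x\leq M.
\end{equation}
Let $Y$ be any other configuration of a subset of $S\cup\{q\}$, and let $F^+$ be $F(Y)$ plus $\sigma/4$ times the omitted mass. We must show that $F^+\leq F(X^*)+e-g$.

If $q$ is omitted or is a counterweight, then $F^+\leq2w(S)+\sigma(m+M)/4\leq0.7w<e$, which suffices.

Otherwise, let $A$ be the set of blocks above $q$. A block $i\in S\setminus A$ is omitted or lies below $q$. In both cases, it adds at most $\sigma m_i$ to $F^+$, since $w_i\leq w$. If $q$ protrudes, it contributes at most $w+\sigma m(A)$, so \eqref{eq:load} with $x=0$ gives
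\[
F^+\leq w+\sigma M\leq e+2\sigma M\leq F(X^*)+e-g.
\]
If $q$ is supporting, the blocks above it form a configuration $X\neq X^*$ of $A$. By \eqref{eq:load} with $x=m(A)$ and rigidity,
\[
F^+\leq F(X)+e+2\sigma\,m(S\setminus A)\leq F(X^*)+e-g.\qedhere
\]
\end{proof}

\subsection{From the Partition Problem to a Stack.}

Write $\alpha=u/v$ with positive integers $u$ and $v$. Fix a positive integer $d$ with $d\beta\geq2$ and, if $\alpha<1$, also $d\beta\geq d+1$. Set
\[
(r,\gamma)=\begin{cases}(0,\ 1)&\text{if }\alpha\leq1,\\(d+1,\ 1-\beta)&\text{if }\alpha>1,\end{cases}
\]
so that $0<\gamma\leq1$. Let $L\geq T$ be a sufficiently large power of $2^u$, which makes $L^\beta$ an integer, and let $\delta=L^{-d}/T$. \emph{Throughout this subsection, the meaning of ``sufficiently large'' and all constants in $O(\cdot)$ depend only on $\alpha$.}

We use $r$ \emph{pedestals} $q_1,\dots,q_r$, where $q_j$ has mass $L^j$ and half-width $L^{\beta j}$. Under a counterweight $C$, the planks followed by $q_1,\dots,q_r$ contribute
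\[
G(C)=\Phi(C)+\sum_{j=1}^r\frac{L^{(1+\beta)j}}{C+k+L+L^2+\dots+L^j}.
\]
Differentiating the sum term by term shows that
\begin{equation}\label{eq:G}
G'=\Phi'+O(L^{-\gamma})\quad\text{and}\quad G''=\Phi''+O(L^{-\gamma})\qquad\text{on }[0,1].
\end{equation}
In particular, $G''=O(1)$ and $G'(1/5)>0>G'(1)$. Thus, $O(\log L)$ steps of bisection in exact rational arithmetic produce an $x\in[1/5,1]$ with
\begin{equation}\label{eq:x}
|G'(x)|\leq L^{-d-1},\qquad\text{and hence}\qquad|x-c|\leq27|\Phi'(x)|=O(L^{-\gamma}).
\end{equation}
Our set of blocks $B$ consists of
\begin{itemize}
\item the frame with ballast $y=x-L^{-d}$,
\item the pedestals $q_1,\dots,q_r$, and
\item for $i=1,\dots,5n$, a \emph{grain} of mass $\delta b_i$ and half-width $(\delta b_i)^\beta$.
\end{itemize}
The grains have total mass $2L^{-d}$, and each has half-width at most $L^{-d\beta}\leq L^{-2}$. As there are at most $L$ of them, they never contribute more than $2/L$ in total.

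We call all other blocks \emph{large}. Let $X^*$ be the standard configuration of the frame followed by $q_1,\dots,q_r$. For sufficiently large $L$, we have $y\in I$ by \eqref{eq:x}, so Lemma~\ref{lem:frame} applies. If $\alpha>1$, Lemma~\ref{lem:pedestal} then applies to $q_1,\dots,q_r$ in turn. Indeed, from the planks to $q_1$ and from each pedestal to the next, mass and half-width grow by the large factors $L$ and $L^\beta$, while the ratio of half-width to mass shrinks by the large factor $L^{1-\beta}$. In all cases, therefore,
\begin{equation}\label{eq:gap}
F(X)\leq F(X^*)-g\qquad\text{for all configurations $X\neq X^*$ of the large blocks.}
\end{equation}

A configuration of $B$ is \emph{regular} if the large blocks are ordered as in $X^*$, the highest plank protrudes, and every grain is either a counterweight or lies below all large blocks. Every set of grains occurs as the set of supporting grains of some regular configuration.

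\begin{lemma}\label{lem:regular}
For sufficiently large $L\geq T$, every optimal configuration of $B$ is regular.
\end{lemma}

\begin{proof}
Let $Y$ be optimal. Adding all grains beneath $X^*$ shows that $F(Y)\geq F(X^*)\geq1$, so some large block is not a counterweight in $Y$. Let $p$ be the highest such block. Obtain $X$ from $Y$ by deleting the grains and letting $p$ protrude.

The large blocks below $p$ contribute at least as much to $X$ as to $Y$. If $p$ protrudes in $Y$, its contribution falls by at most $2L^{-d}w_p/m_p=O(1/L)$, because $w_i/m_i\leq5N$ for every large block. If $p$ is supporting in $Y$, its contribution rises by at least $2w_p(1-m_p/M_p)\geq0$, where $M_p$ refers to $X$. Either way, $F(X)\geq F(Y)-O(1/L)>F(X^*)-g$, and \eqref{eq:gap} implies $X=X^*$.

Thus, $p$ is the highest plank. If it were supporting in $Y$, the rise just mentioned would be at least $2y/(1+y)\geq1/3$. This would give $F(Y)\leq F(X^*)-1/3+2/L<F(X^*)$. Hence, $p$ protrudes in $Y$.

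Finally, suppose that a supporting grain lies above a large block. Then some supporting grain $a$ lies directly on top of a plank or pedestal $b$. Let $M\geq1$ be the mass above $a$. We have $w_b\geq1$ and $m_b\leq LM$, since either $m_b\leq L$, or $b=q_j$ and $q_{j-1}$ lies above $a$. Therefore,
\[
\frac{w_b}{M+m_b}\geq\frac1{(L+1)M}>\frac1{L^2M}>\frac{w_a}{M+m_a},
\]
and swapping $a$ and $b$ improves $Y$ by \eqref{eq:swap}, a contradiction.
\end{proof}

It remains to compute the overhang of a regular configuration. Let $\zeta=1/(k+x)$ if $\alpha=1$, and $\zeta=0$ otherwise.

\begin{lemma}\label{lem:value}
A regular configuration $Y$ with set of supporting grains $R$ satisfies
\[
F(Y)=G(x)+\delta^2\Big(\zeta Z+\zeta Q(R)-\kappa D(R)^2+O(T^2L^{-\gamma})\Big).
\]
\end{lemma}

\begin{proof}
Since $\delta T=L^{-d}$, the permitted error is $O(L^{-2d-\gamma})$. Write $D=D(R)$. The counterweights have total mass $y+\delta(T-D)=x-\delta D$, and $|\delta D|\leq L^{-d}$. By Taylor's theorem, the large blocks contribute
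\[
G(x-\delta D)=G(x)-\delta D\,G'(x)+\tfrac12\delta^2D^2G''(\xi)
\]
for some $\xi$ with $|\xi-x|\leq L^{-d}$. By \eqref{eq:G} and \eqref{eq:x}, the linear term is $O(L^{-2d-1})$, and $G''(\xi)/2=-\kappa+O(L^{-\gamma})$. So this contribution is $G(x)-\kappa\delta^2D^2+O(L^{-2d-\gamma})$.

The grains contribute $\sum_{i\in R}w_im_i/M_i$, where $\sum_{i\in R}m_i\leq2L^{-d}$. If $\alpha<1$, then $w_i\leq L^{-d-1}$ and $M_i\geq1$. If $\alpha>1$, then $w_i\leq1$ and $M_i\geq L^{d+1}$. In both cases, the sum is at most $2L^{-2d-1}$. If $\alpha=1$, then $w_i=m_i=\delta b_i$ and $|M_i-(k+x)|\leq L^{-d}$, so the sum is
\[
\zeta\delta^2\sum_{i\in R}b_i^2+O(L^{-3d})=\zeta\delta^2\big(Z+Q(R)\big)+O(L^{-3d}).\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:main}
For every fixed rational $\alpha>0$, $\alpha$-Block Stacking is NP-complete, even if all half-widths and masses are integers. For $\alpha=0$, it is solvable in polynomial time.
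\end{theorem}

\begin{proof}
The problem is in NP because \eqref{eq:F} can be evaluated exactly in polynomial time. Let $\alpha>0$. Given $a_1,\dots,a_n$, carry out the construction above with $L$ the smallest power of $2^u$ satisfying $L^\gamma\geq K_0T^2$. Here $K_0\geq1$ is a constant, depending only on $\alpha$, so large that all preceding statements hold and the term $O(T^2L^{-\gamma})$ in Lemma~\ref{lem:value} is at most $1/216$ in absolute value. Since $\log L=O(n+\log\sum_ja_j)$, all masses and the number
\[
\tau=G(x)+\delta^2\Big(\zeta Z-\frac1{108}\Big)
\]
are rationals that can be computed in polynomial time.

We have $\kappa\geq1/54$ and $k\geq1350$, so Lemma~\ref{lem:squares} applies with $\theta=\zeta/\kappa\leq1/25$. Hence, the maximum of $\zeta Q(R)-\kappa D(R)^2$ is $0$ if a perfect partition exists, and at most $-1/54$ otherwise. By Lemmas~\ref{lem:regular} and~\ref{lem:value}, these two cases give, respectively,
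\begin{equation}\label{eq:final}
\OPT\geq\tau+\frac{\delta^2}{216}\qquad\text{and}\qquad\OPT\leq\tau-\frac{\delta^2}{216}.
\end{equation}

To make the half-widths rational, let $\eta=\delta^2L^{-r-1}$. For each block, find by bisection a rational $t_i>0$ with $m_i\leq t_i^u\leq(1+\eta)m_i$, and replace the block by one of half-width $t_i^v$ and mass $t_i^u=(t_i^v)^\alpha$. This takes polynomial time and multiplies every mass and half-width by $1+O(\eta)$. The same is true of every contribution in \eqref{eq:F}, as one sees by writing the first as $w_p(1+(M_p-m_p)/M_p)$. Since $\OPT\leq2w(B)=O(L^r)$, the optimum changes by $O(\delta^2/L)$, which is less than $\delta^2/216$ if $K_0$ is large enough. By \eqref{eq:final}, the new optimum is at least $\tau$ exactly if a perfect partition exists. Multiplying all $t_i$ by the product $\Delta$ of their denominators, and $\tau$ by $\Delta^v$, gives an equivalent instance of polynomial size with integer half-widths and masses.

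For $\alpha=0$, fix the position $j$ of the protruding block, counted from the top. Then \eqref{eq:F} is a linear function of the half-widths, with coefficient $0$ above position $j$, $2-1/j$ at position $j$, and $1/i$ at each position $i>j$. It is maximized by assigning wider blocks to larger coefficients, and we can try every $j$.
\end{proof}

\begin{corollary}[Treeby's conjecture]
Finding a stack of maximum overhang, with one block per layer and counterweights permitted, is NP-hard for blocks whose mass is proportional to their width.
\end{corollary}

\section{Algorithms for Treeby's Blocks.}\label{sec:sorted}

From now on, let $n=|B|$ and $W=m(B)$. If $0<\alpha\leq1$, then $w_b\geq w_a$ implies $w_b/m_b\geq w_a/m_a$. By \eqref{eq:swap}, some optimal configuration therefore has its supporting blocks sorted by width, with the widest on top and ties broken in any prescribed way (cf.\ \cite{gs,treeby}). Once the protruding block is fixed, only the counterweights remain to be selected. This can be done by dynamic programming, together with the standard technique of trimming the state space \cite{ibarra,woeginger}.

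\begin{theorem}\label{thm:sorted}
Let $0<\alpha\leq1$ and $m_i=w_i^\alpha$ for all blocks.
\begin{itemize}
\item[a)] If the masses are integers, an optimal configuration can be found with $O(n^2W)$ arithmetic operations on numbers of polynomial length.
\item[b)] A $(1+\epsilon)$-approximation can be found in time polynomial in the input size and $1/\epsilon$.
\end{itemize}
\end{theorem}

\begin{proof}
\textit{a)} Try every protruding block $p$, and number the other blocks $1,\dots,n-1$ by non-decreasing width. Let $f_i(s)$ be the largest contribution of a subset of $\{1,\dots,i\}$ of mass $s$ that forms the bottom of the stack in sorted order, or $-\infty$ if there is no such subset. Then $f_0(0)=0$ and, for $m_i\leq s<W$,
\[
f_i(s)=\max\Big\{f_{i-1}(s),\ f_{i-1}(s-m_i)+\frac{w_im_i}{W-s+m_i}\Big\},
\]
while $f_i(s)=f_{i-1}(s)$ for $s<m_i$. The best overhang for $p$ is the maximum of $f_{n-1}(s)+w_p(2-m_p/(W-s))$ over $0\leq s<W$. Every finite entry is a sum of at most $n$ fractions of polynomial length.

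\textit{b)} Let $0<\epsilon\leq1$ and $\lambda=1+\epsilon/(4n)$. Try every $p$ and every $U=m_p\lambda^j\leq\lambda W$ with integer $j\geq0$. Process the other blocks by non-increasing width, making each one either a counterweight or the next supporting block. The \emph{state} $(C,S,V)$ of a partial solution records the mass $C$ of its counterweights, the mass $S$ of its supporting blocks, and a score $V$. All three start at zero, and making $i$ supporting adds $w_im_i/(U+S+m_i)$ to the score.

Divide the nonnegative reals into the cells $\{0\}$ and $[\lambda^j,\lambda^{j+1})$, $j\in\mathbb Z$. After each step, keep only one state of largest score for each pair of cells containing $C$ and $S$. At the end, return the best configuration found. The number of relevant cells and of values of $U$ is $O(1+(n/\epsilon)\log(W/\min_im_i))$, so the running time is as claimed.

Consider a sorted optimal configuration and the run with its protruding block and $M_p\leq U\leq\lambda M_p$. If its state after $i$ steps is $(C^*,S^*,V^*)$, then some retained state satisfies
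\[
\lambda^{-i}C^*\leq C\leq\lambda^iC^*,\qquad S\leq\lambda^iS^*,\qquad V\geq\lambda^{-i}V^*.
\]
This follows by induction. Copying the next optimal decision preserves the inequalities, and trimming changes $C$ and $S$ by factors of at most $\lambda$ without lowering $V$.

After the last step, $C+m_p\leq\lambda^{n-1}U$. The supporting blocks of this state therefore contribute at least $\lambda^{-(n-1)}V\geq\lambda^{-2(n-1)}V^*$, whereas those of the optimum contribute at most $\lambda V^*$. The contribution $w_p(1+C/(C+m_p))$ of $p$ is at least $\lambda^{-n}$ times its contribution to the optimum. Altogether, we lose a factor of at most $\lambda^{2n}\leq e^{\epsilon/2}\leq1+\epsilon$.
\end{proof}

\section{A $\boldsymbol{(1+\epsilon)}$-Approximation for Arbitrary Blocks.}\label{sec:ptas}

We now drop every relation between width and mass. The factor $2$ in \cite{gs} is the price of using no counterweights at all. We avoid it by listing polynomially many candidate sets of counterweights, in the familiar manner of enumerating heavy objects and grouping light ones. To order the remaining blocks, we use the theorem of Gamzu and Segev \cite{gamzu}. In the form given in \cite[Corollary~10]{gs}, it states that for every fixed $\eta>0$, one can find in polynomial time an order of any set of blocks for which $\sum_iw_im_i/M_i$ is at least $1-\eta$ times its maximum.

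Fix a rational $\epsilon\in(0,1/12]$. A set of blocks $P$ may be treated as a single block, a \emph{packet}, with mass $m(P)$ and half-width $\sum_{i\in P}w_im_i/m(P)\leq w_{\max}$. By \eqref{eq:F}, unpacking a supporting packet in place never decreases the overhang. A \emph{plan} consists of the following choices.
\begin{itemize}
\item Choose a protruding block $p$ and a number $h=\epsilon m_p2^j\leq\epsilon W$ with integer $j\geq0$. A block other than $p$ is \emph{light} if its mass is at most $h$, and \emph{heavy} otherwise.
\item Choose a set $K$ of at most $2/\epsilon$ heavy blocks.
\item List the light blocks by non-increasing width and cut the list into packets $P_1,P_2,\dots$, closing each as soon as its mass reaches $h$. The packets have masses in $[h,2h)$, and mass less than $h$ is left over. Choose an initial segment $P_1,\dots,P_s$, possibly empty.
\end{itemize}
The \emph{items} of the plan are $P_1,\dots,P_s$ and the heavy blocks outside $K$. All remaining blocks except $p$ become counterweights. Their mass plus $m_p$ is the \emph{load} $U$, and we only admit plans with $U\leq4h/\epsilon$. The \emph{value} of a plan is the largest overhang obtained by ordering its items beneath $p$. It is at most $\OPT$.

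\begin{lemma}\label{lem:plan}
Some plan has value at least $(1-6\epsilon)\OPT$.
\end{lemma}

\begin{proof}
Let $X$ be an optimal configuration with protruding block $p$, and let the quantities $M_i$ refer to $X$. Choose $h$ with $\epsilon M_p/2<h\leq\epsilon M_p$. Then $X$ has at most $2/\epsilon$ heavy counterweights, which we take as $K$. Let $\Lambda$ be the mass of the light supporting blocks of $X$, and choose $s$ maximal such that $\Lambda'=m(P_1)+\dots+m(P_s)\leq\Lambda$. Then $\Lambda-\Lambda'<2h$, so the load $U=M_p+\Lambda-\Lambda'$ satisfies
\[
M_p\leq U<M_p+2h\leq4h/\epsilon.
\]
Thus, the plan is admitted, and $p$ contributes at least as much as in $X$.

Lay out the light supporting blocks of $X$, from top to bottom, as consecutive subintervals of $[0,\Lambda)$ whose lengths are their masses. Let $f(t)$ be the half-width of the block covering $t$. Define $f^*(t)$ in the same way for the sorted list of all light blocks. For a heavy supporting block $i$, let $y_i$ be the mass of the light supporting blocks above it in $X$, and put
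\[
\Gamma(t)=M_p+t+\sum_{i:\,y_i\leq t}m_i.
\]
A light supporting block $j$ covering $t$ has $M_j\geq\Gamma(t)$. Hence, the light blocks contribute to $X$ at most
\begin{equation}\label{eq:fluid}
\int_0^\Lambda\frac{f(t)}{\Gamma(t)}\,dt\leq\int_0^\Lambda\frac{f^*(t)}{\Gamma(t)}\,dt\leq\int_0^{\Lambda'}\frac{f^*(t)}{\Gamma(t)}\,dt+2\epsilon\,\OPT.
\end{equation}
The first inequality holds because $\int_0^tf\leq\int_0^tf^*$ for all $t\leq\Lambda$ and $1/\Gamma$ is positive and non-increasing. The second uses $2hw_{\max}/M_p\leq2\epsilon\,\OPT$.

Now order the items as follows. The packets keep their order, the heavy blocks keep their order from $X$, and heavy block $i$ lies above the packet covering $[a,b)$ exactly if $y_i\leq a$. For every $t\in[a,b)$, the mass of this packet and everything above it is
\[
U+b+\sum_{i:\,y_i\leq a}m_i\leq\Gamma(t)+4h\leq(1+4\epsilon)\Gamma(t).
\]
So the packets contribute at least $1/(1+4\epsilon)$ times the last integral in \eqref{eq:fluid}. The packets above a heavy block $i$ have mass at most $y_i+2h$, so the mass of $i$ and everything above it is at most $M_i+4h\leq(1+4\epsilon)M_i$. Altogether, the overhang is at least $(1-2\epsilon)\OPT/(1+4\epsilon)\geq(1-6\epsilon)\OPT$.
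\end{proof}

To order the items under a given load, we represent the load by an auxiliary block, as was done for exact reductions in \cite{gs,harks}. In general, such a block must be so wide that its contribution ruins the approximation guarantee. Here every item has mass at least $\epsilon U/4$, so a moderate width suffices.

\begin{theorem}\label{thm:ptas}
The Block-Stacking Problem with counterweights and arbitrary widths and masses has a polynomial-time approximation scheme.
\end{theorem}

\begin{proof}
Consider a plan, and let $E\leq\OPT$ be the largest total contribution of its items under the load $U$. Add to the items an auxiliary block $z$ of mass $U$ and half-width $w_z=4w_{\max}/\epsilon$. Without counterweights, these blocks can reach an overhang of $w_z+E$. The algorithm of Gamzu and Segev with $\eta=\epsilon^2$ thus finds an order of value at least $(1-\epsilon^2)(w_z+E)$.

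Every item $i$ satisfies $w_i\leq w_z$ and $w_i/m_i\leq w_{\max}/h\leq w_z/U$. By \eqref{eq:swap}, we can move $z$ to the top without decreasing the value. It then contributes exactly $w_z$, so the items contribute at least
\[
(1-\epsilon^2)(w_z+E)-w_z=E-\epsilon^2E-4\epsilon w_{\max}\geq E-5\epsilon\,\OPT.
\]
Replace $z$ by $p$ and the counterweights of the plan, and unpack the packets. The resulting configuration of $B$ falls short of the value of the plan by at most $5\epsilon\,\OPT$.

There are $n^{O(1/\epsilon)}(1+\log_2(W/\min_im_i))$ plans, so we can process them all in polynomial time. By Lemma~\ref{lem:plan}, the best configuration found has overhang at least $(1-11\epsilon)\OPT$. Rescaling $\epsilon$ completes the proof.
\end{proof}

\section{Conclusion.}

Block Stacking with counterweights remains NP-hard for pieces of a single board, as Treeby predicted, and also for square tiles, cubes, and every other power law with a positive rational exponent. For exponents up to one, the hardness is weak and a fully polynomial-time approximation scheme exists. For arbitrary blocks, any fixed accuracy can be reached in polynomial time. Our reduction relies on blocks of vastly different sizes, and it would be interesting to know whether Treeby's problem stays hard when all widths are within a constant factor of one another.

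\end{document}
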